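\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\it Theorem}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{example}{\it Example}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Cf}{C_{\text{f}}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Feedback Capacity and the Nyquist Plot of Gaussian Noises: A Subordination Principle and Explicit Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that the feedback capacity of stationary Gaussian channels obeys a Schwarz lemma. Suppose that the minimum-phase filters of two noises satisfy $H = H_0 \circ \varphi$, where $\varphi$ is an analytic self-map of the unit disk fixing the origin. Then the feedback capacity for $H$ is at most that for $H_0$, and if $H_0$ is nonwhite, equality holds exactly when $\varphi$ is all-pass. Conversely, all-pass substitutions are the only rearrangements of frequency that preserve the feedback capacity of every noise. It follows that the feedback capacity of a two-level spectrum depends on the fraction of the band occupied by each level, and not on where the levels are placed. We also obtain an upper bound for every noise in terms of any convex region containing its Nyquist plot. When the plot is convex, the bound is attained, which gives the capacity explicitly for families of autoregressive moving-average (ARMA) noises of every order. Finally, we determine when the Kalman filter lower bound of Fang and Zhu is tight.
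\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ithout} feedback, the capacity of a channel with stationary Gaussian noise is given by water-filling, and so it depends on the noise spectrum only through the distribution of its values. With feedback, it has been unclear which features of the noise the capacity depends on, although much is known about computing it. In \cite{cover}, Cover and Pombra expressed the feedback capacity through finite-block optimizations. In \cite{kim10}, Kim reduced these to a variational problem in the noise spectrum. In \cite{liuhan}, Liu and Han characterized the optimal filter for ARMA noises by a system of polynomial equations, and in \cite{lielia}, Li and Elia computed it by Youla parametrization. In \cite{gattami} and \cite{skh}, Gattami and Sabag {\em et al.} gave convex programs for state-space noises. In \cite{derpich}, Derpich and {\O}stergaard found a gap in Kim's removal of the feedback-independent part of the input. Fay and Sabag \cite{fay} closed it for rational spectra, and Su {\em et al.} \cite{sxh} proved the resulting capacity formula in general. In \cite{suhan}, Su and Han showed that a Schalkwijk--Kailath scheme whose order is at most that of the ARMA noise attains the capacity.

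Explicit results are scarcer. Butman \cite{butman} and Elia \cite{elia} derived lower bounds for autoregressive noises. Kim found the capacity for first-order moving-average \cite{kim06} and first-order ARMA noises \cite{kim10}, and interleavings of first-order noises were treated in \cite{kim06, shs, sxh}. To our knowledge, these are the only nonwhite discrete-time noises with a published closed-form feedback capacity. In \cite{fz}, Fang and Zhu obtained an explicit lower bound for all ARMA noises from a Kalman filter whose plant eigenvalues all lie on one level set of the noise filter. They checked that it is tight for first-order ARMA noises and for interleaved first-order moving-average noises, and they asked about its tightness elsewhere and about the use of more general plants. These two questions are the starting point of this paper.

A level set of $H_0 \circ \varphi$ is the preimage under $\varphi$ of a level set of $H_0$, which suggests asking how the capacity itself behaves under composition. We prove the following, where the first three items hold for all spectra with an integrable logarithm.
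\begin{enumerate}
\item Subordination of the noise filter cannot increase the feedback capacity. For a nonwhite noise it preserves the capacity exactly when the substitution is all-pass (Theorem~\ref{tsub}). No other rearrangement of frequency preserves the capacity of every noise (Theorem~\ref{tsym}).
\item Among noises of a given entropy rate whose filters take values in a given region, bounded away from $0$ and $\infty$, the capacity is largest exactly for those whose Nyquist plots lie on the boundary (Corollary~\ref{cregion}). In particular, the location of partial-band interference has no effect on the feedback capacity (Corollary~\ref{ctwo}).
\item Each convex region gives an explicit upper bound, which is attained when the Nyquist plot lies on its boundary (Theorem~\ref{tconv} and Corollary~\ref{carma}).
\item A level-set design is optimal if and only if it satisfies an explicit criterion (Theorem~\ref{tcrit}). Apart from finitely many powers, an $n$-dimensional design of \cite{fz} can be optimal only if the noise filter factors through an all-pass filter of degree $n$ (Theorem~\ref{trigid}).
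\end{enumerate}

Our approach is to write the least power needed for a given rate as a minimum over Hilbert space contractions, with a constraint that does not involve the noise (Theorem~\ref{tplant}). The constraint relaxes a Riccati equation to an inequality, as is done for a fixed noise model in \cite{gattami, skh}. The proof uses the dilation and the functional model of Sz.-Nagy and Foias \cite{nagy}, together with a Schur function factorization that also appears in \cite{sxh}. All-pass substitutions are classical in filter design \cite{const}, where Mullis and Roberts \cite{mullis} found invariants of a different kind. Corollary~\ref{ctwo} is analogous to the theorem of Stein and Weiss \cite{stein} on the conjugate function of an indicator.

Section~II collects the background, Section~III states and proves the results, and Section~IV concludes.

\section{Preliminaries}

Random variables are real and written in boldface, and $\log$ has base $2$. We denote the open unit disk by $\DD$ and the unit circle by $\TT$. Unmarked integrals are over $\TT$ with respect to normalized arc length. Functions on $\DD$ or $\TT$ are assumed to satisfy $f(\bar z) = \overline{f(z)}$. Thus spectra are even, and $L^2$ and the Hardy space $\HH^2$ are real Hilbert spaces. A \emph{Schur function} is an analytic function on $\DD$ bounded by $1$. It is \emph{inner}, or all-pass, if it has modulus $1$ almost everywhere on $\TT$. We use the following classical facts.

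\begin{itemize}
\item[(F1)] If $0 \neq f \in \HH^2$, then $\log |f| \in L^1$ and $\log |f(0)| \leq \int \log |f|$, with equality exactly when $f$ is outer. If $R, \log R \in L^1$, then $R = |O|^2$ for a unique outer $O \in \HH^2$ with $O(0) > 0$. The polynomial multiples of $O$ are dense in $\HH^2$. If $f \in \HH^2$ and $|f| \leq |O|$ on $\TT$, then $f/O$ is a Schur function \cite{duren}.
\item[(F2)] If $\varphi$ is a Schur function with $\varphi(0) = 0$, then $\| f \circ \varphi \| \leq \| f \|$ for $f \in \HH^2$. If $\varphi$ is also inner, then it preserves the measure on $\TT$, and the boundary function of $f \circ \varphi$ is the composition of the boundary functions \cite{duren, ryff}.
\item[(F3)] If $g$ maps $\DD$ conformally onto a convex domain, with $g(0) = 0$ and $g'(0) = 1$, then $\re (g(z)/z) > 1/2$ on $\DD$ \cite{marx, stroh}.
\end{itemize}

\subsection{Feedback Capacity}

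Consider the channel $\mathbf{y}_k = \mathbf{x}_k + \mathbf{v}_k$ with noiseless feedback and average power constraint $\Pb > 0$. The noise is stationary Gaussian with spectral density $S$, where $\log S \in L^1$. Its \emph{noise filter} is the outer function $H$ with $|H|^2 = S$ and $H(0) = \sigma > 0$. Here $z$ stands for the unit delay, $\sigma^2$ is the innovation variance, and the boundary values of $H$ form its Nyquist plot. For an ARMA noise with stable and minimum-phase filter
\begin{equation*}
F(z) = \frac{1 + \sum_{j=1}^{q} g_j z^{-j}}{1 - \sum_{i=1}^{p} f_i z^{-i}},
\end{equation*}
we have $H(z) = \sigma F(1/z)$, which is rational without zeros or poles in $\overline{\DD}$.

By \cite[Theorem~3.2]{kim10}, which is not affected by the gap noted in \cite{derpich} (see \cite{sxh}), the feedback capacity is
\begin{equation} \label{kim}
\Cf(H, \Pb) = \sup \frac{1}{2} \int \log \frac{S_V + |1+B|^2 S}{S}.
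\end{equation}
The supremum is over spectra $S_V \geq 0$ and polynomials $B$ with $B(0) = 0$ and $\int (S_V + |B|^2 S) \leq \Pb$.

We shall use a closed version of this problem. A \emph{scheme} is a pair $(Y,R) \in \HH^2 \times L^1$ with $Y(0) = \sigma$ and $R \geq |Y|^2$. Its \emph{rate} is $\frac12 \int \log (R/\sigma^2)$, and its \emph{power} is
\begin{equation*}
\int (R - |Y|^2) + \| Y - H \|^2 = \int R - 2 \ip{Y}{H} + \| H \|^2 .
\end{equation*}
A scheme of power at most $\Pb$ satisfies
\begin{equation} \label{bounded}
\int R \leq \big( \| H \| + \Pb^{1/2} \big)^2 .
\end{equation}

\begin{proposition} \label{pscheme}
The capacity $\Cf(H,\Pb)$ is the supremum of the rates of schemes with power at most $\Pb$. It is concave, continuous and strictly increasing in $\Pb > 0$.
\end{proposition}

\begin{IEEEproof}
Call this supremum $C'(\Pb)$. It is finite by \eqref{bounded}. The schemes form a convex set on which the power is affine and the rate is concave, so $C'$ is concave. The scheme $(H, S + \Pb)$ shows that $C'$ is unbounded. Being nondecreasing, it is therefore continuous and strictly increasing.

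Taking $Y = (1+B)H$ and $R = S_V + |Y|^2$ gives $\Cf \leq C'$. Conversely, given a scheme and $\delta > 0$, put $S_V = R - |Y|^2 + \delta$. By (F1) there are polynomials $B_n$ with $B_n(0) = 0$ and $(1+B_n)H \to Y$ in $\HH^2$. The map $y \mapsto \log (S_V + |y|^2)$ has a Lipschitz constant depending only on $\delta$, so we may pass to the limit in \eqref{kim}. This gives $\Cf(H,\Pb) \geq C'(\Pb - 2\delta)$, and we let $\delta \to 0$.
\end{IEEEproof}

For $0 < a < 1$, let $\PP_H(a)$ be the infimum of the powers of schemes with rate at least $-\log a$. By Proposition~\ref{pscheme},
\begin{equation} \label{sign}
\operatorname{sign} \big[ \Cf(H,\Pb) + \log a \big] = \operatorname{sign} \big[ \Pb - \PP_H(a) \big] .
\end{equation}
Equalities and inequalities between the functions $\PP_H$, strict or not, thus translate into the reverse ones between capacities. Since a scheme of zero power has zero rate, \eqref{sign} also shows that for every scheme
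\begin{equation} \label{strict}
\text{rate} > -\log a \quad \Longrightarrow \quad \text{power} > \PP_H(a) .
\end{equation}

\subsection{Kalman Filter and Level-Set Designs}

In \cite{fz}, an observable plant $(A,C)$ with unstable eigenvalues $\lambda_1, \ldots, \lambda_n$ is observed in the ARMA noise. Whitening the observation replaces $C$ by $\widehat{C} = C F(A)^{-1}$, and the steady-state error covariance $P \succ 0$ satisfies
\begin{equation*}
A^{-1} P A^{-\mathrm{T}} = P - \frac{P \widehat{C}^{\mathrm{T}} \widehat{C} P}{\widehat{C} P \widehat{C}^{\mathrm{T}} + \sigma^2}, \quad \widehat{C} P \widehat{C}^{\mathrm{T}} + \sigma^2 = \frac{\sigma^2}{a^2},
\end{equation*}
where $a = 1/|\det A|$. The rate is $-\log a$ and the power is $C P C^{\mathrm{T}}$. In terms of $T = P^{1/2} A^{-\mathrm{T}} P^{-1/2}$ and $b = (a/\sigma) P^{1/2} \widehat{C}^{\mathrm{T}}$, these relations become
\begin{gather}
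T^{\mathrm{T}} T + b b^{\mathrm{T}} = I, \qquad \| b \|^2 = 1 - a^2, \nonumber \\
a^2 C P C^{\mathrm{T}} = \| H(T) b \|^2 . \label{normal}
\end{gather}
This form motivates the definition in Section~III-A.

The eigenvalues in \cite{fz} are distinct, closed under conjugation, and chosen so that all $H(1/\lambda_\ell)$ equal one real number $c$. More generally, we call $(\Theta, c)$ a \emph{level-set design} if $\Theta$ is inner, $\Theta(0) = a \in (0,1)$, $c \in \mathbb{R}$, and
\begin{equation} \label{design}
H = c + \Theta G, \qquad G \in \HH^2 .
\end{equation}
The designs of \cite{fz} are those in which $\Theta$ is a finite Blaschke product with simple zeros $1/\lambda_\ell$. Given a design, put
\begin{equation} \label{designY}
O = G + c/a, \qquad Y = \Theta O = H + c (\Theta/a - 1) .
\end{equation}
Then $Y(0) = \sigma$ and $O(0) = \sigma/a$. By (F1), the scheme $(Y, |Y|^2)$ has rate at least $-\log a$. Its power is $c^2 \| \Theta/a - 1 \|^2$, so
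\begin{equation} \label{fzbound}
\PP_H(a) \leq c^2 (a^{-2} - 1) .
\end{equation}
This is the lower bound of \cite[Theorem~3]{fz}.\footnote{We rederive it because the dynamic-gain realization given in \cite{fz} need not be stable. For $f_1 = 0$, the closed-loop poles in Example~3 there have product $-\overline{\lambda} g_1$, whose modulus exceeds $1$ at high power. The bound itself is unaffected.} We call the design \emph{optimal} if equality holds in \eqref{fzbound}. The bound of \cite{fz} is \emph{tight} at $\Pb$ if one of its designs is optimal and has power $\Pb$.

\section{Feedback Capacity under Subordination}

We first allow arbitrary plants in \eqref{normal} and show that they give the capacity exactly. We then prove the subordination principle, and use it to obtain explicit formulae and to settle the tightness question.

\subsection{An Operator Form of the Kalman Filter}

An \emph{$a$-plant} is a bounded operator $T$ on a real Hilbert space $\KK$ together with a vector $b \in \KK$ such that $\| b \|^2 = 1 - a^2$ and
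\begin{equation} \label{plant}
\| T \xi \|^2 + \ip{\xi}{b}^2 \leq \| \xi \|^2, \qquad \xi \in \KK .
\end{equation}
Its \emph{slack} is $D = (I - T^* T - b b^*)^{1/2}$. One may think of the slack as extra observations given to the receiver. The next proposition shows that they are not needed.

\begin{proposition} \label{pach}
For every $a$-plant and every polynomial $f$,
\begin{equation} \label{cont}
\| f(T) b \| \leq (1+a) \| f \| ,
\end{equation}
so that $f(T)b$ is defined by continuity for all $f \in \HH^2$. For every noise filter $H = \sigma + z \widetilde{H}$,
\begin{equation} \label{ach}
a^2 \PP_H(a) \leq \| H(T) b \|^2 ,
\end{equation}
and the inequality is strict if $D \widetilde{H}(T) b \neq 0$.
\end{proposition}

\begin{IEEEproof}
Let $\EE_1, \EE_2, \ldots$ be copies of $\mathbb{R} \oplus \KK$, and let $\epsilon_j = (1,0) \in \EE_j$. Adjoin a unit vector $w$, and form the orthogonal sum
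\begin{equation*}
\mathbb{R} w \oplus \KK \oplus \EE_1 \oplus \EE_2 \oplus \cdots .
\end{equation*}
Define $Z$ on this space by letting it map each $\EE_j$ identically onto $\EE_{j+1}$, and by
\begin{align*}
Z \xi &= T \xi \oplus ( \ip{\xi}{b}, D \xi ) \in \KK \oplus \EE_1, \qquad \xi \in \KK, \\
Z w &= (\epsilon_1 - Z b)/a .
\end{align*}
By the definition of $D$, the map $Z$ is isometric on $w^{\perp}$. For $\eta \perp w$ we have $\ip{Z\eta}{\epsilon_1} = \ip{\eta}{b} = \ip{Z\eta}{Zb}$, so $Z w \perp Z \eta$. Moreover, $\| \epsilon_1 - Z b \|^2 = 1 - \| b \|^2 = a^2$. Hence $Z$ is an isometry. Its range is orthogonal to $w$, so the vectors $Z^k w$, $k \geq 0$, are orthonormal and their closed span $\mathcal{W}$ reduces $Z$.

The unit vector $e = b + a w$ satisfies $Z^j e = \epsilon_j$ for $j \geq 1$, so the vectors $Z^k e$ are also orthonormal. Since $f(T) b$ is the $\KK$-component of $f(Z) b = f(Z) e - a f(Z) w$, we obtain \eqref{cont}.

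Now let $x = H(T) b / a$ and $y = x + H(Z) w$, which represent the channel input and output. Then
\begin{equation*}
a y = H(Z) e - \big[ H(Z) b - H(T) b \big] .
\end{equation*}
The bracket lies in $\bigoplus_j \EE_j$, and its $\EE_1$-component is $(\ip{\xi}{b}, D\xi)$ with $\xi = \widetilde{H}(T) b$. Thus $y$ is the sum of $(\sigma/a) e$ and components $(o_j, d_j) \in \EE_j$, where $d_1 = - D \xi / a$. Put
\begin{equation*}
O = \frac{\sigma}{a} + \sum_{j \geq 1} o_j z^j, \qquad R = |O|^2 + \Big\| \sum_{j \geq 1} d_j z^j \Big\|^2 ,
\end{equation*}
where the last norm is taken pointwise in the complexification of $\KK$. Since $Z$ acts as a shift on $\mathbb{R} e \oplus \bigoplus_j \EE_j$, we have $\| f(Z) y \|^2 = \int |f|^2 R$ for all polynomials $f$.

Write the projection of $y$ onto $\mathcal{W}$ as $Y(Z) w$, with $Y \in \HH^2$. Then $Y(0) = \ip{y}{w} = \sigma$. This projection commutes with $Z$, so $\int |f|^2 R \geq \int |f Y|^2$ for all polynomials $f$. Every nonnegative even trigonometric polynomial has the form $|f|^2$, and hence $R \geq |Y|^2$. So $(Y,R)$ is a scheme, and its power is
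\begin{equation*}
\| y \|^2 - 2 \ip{y}{H(Z)w} + \| H \|^2 = \| x \|^2 .
\end{equation*}
Its rate is at least $\int \log (|O|/\sigma) \geq -\log a$, with strict inequality if $d_1 \neq 0$. This proves \eqref{ach}, and \eqref{strict} gives the last claim.
\end{IEEEproof}

For the converse, we associate a \emph{model plant} with each Schur function $\Theta$ satisfying $\Theta(0) = a$. Let $\Delta = (1 - |\Theta|^2)^{1/2}$ on $\TT$, and let $L^2_\Delta$ consist of the functions in $L^2$ that vanish wherever $\Delta$ does. In $L^2 \oplus L^2_\Delta$, put $w = (1,0)$, $e = (\Theta, \Delta)$, and
\begin{equation*}
\KK = ( z \HH^2 \oplus L^2_\Delta ) \ominus z \HH^2 e, \qquad b = e - a w .
\end{equation*}
The vectors $z^k e$ are orthonormal, and are orthogonal to $w$ for $k \geq 1$. Hence $b \in \KK$, and $\| b \|^2 = 1 - a^2$.

Let $\Pi$ be the projection onto $\KK$, and define $T \xi = \Pi (z \xi)$. More generally, put $f(T) \xi = \Pi (f \xi)$ for $f \in \HH^\infty$. Both subspaces in the definition of $\KK$ are invariant under $\HH^\infty$, so $f \mapsto f(T)$ is multiplicative, and clearly $\| f(T) \| \leq \| f \|_\infty$. For $\xi \in \KK$, the vector $z \xi$ is orthogonal to $z^k e$ for $k \geq 2$, while $\ip{z \xi}{z e} = \ip{\xi}{b}$. Therefore
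\begin{equation} \label{lossless}
\| T \xi \|^2 + \ip{\xi}{b}^2 = \| \xi \|^2 ,
\end{equation}
and $(T,b)$ is an $a$-plant. As $b$ is a bounded function, $f(T) b = \Pi (f b)$ for all $f \in \HH^2$. In particular,
\begin{equation} \label{moment}
\ip{f(T) b}{b} = \int f \, (1 + a^2 - 2 a \re \Theta) .
\end{equation}

\begin{theorem} \label{tplant}
For every noise filter $H$ and every $a \in (0,1)$,
\begin{equation*}
0 < a^2 \PP_H(a) = \min \| H(T) b \|^2 ,
\end{equation*}
where the minimum is over all $a$-plants. It is attained by a model plant.
\end{theorem}

\begin{IEEEproof}
Take schemes $(Y_n, R_n)$ of rate at least $-\log a$ whose powers tend to $\PP_H(a)$. By (F1), $R_n = |O_n|^2$ and $Y_n = \Theta_n O_n$, where $O_n$ is outer, $O_n(0) \geq \sigma/a$, and $\Theta_n$ is a Schur function. By \eqref{bounded}, after passing to a subsequence, $O_n \to O$ weakly in $\HH^2$ and $\Theta_n \to \Theta$ locally uniformly. The bounded sequence $Y_n$ then converges pointwise on $\DD$, and hence weakly, to $\Theta O$.

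It follows that $(\Theta O, |O|^2)$ is a scheme of power at most $\PP_H(a)$. Its rate is at least $\log (O(0)/\sigma) \geq -\log a > 0$, so its power is positive. By \eqref{strict}, $O(0) = \sigma/a$, and thus $\Theta(0) = a$.

Consider the model plant of $\Theta$. The squared norm of $x = O e - H w$ is the power of the scheme just found. Furthermore,
\begin{equation*}
H b - a x = (H - a O) e \in z \HH^2 e ,
\end{equation*}
so $H(T) b = a \Pi x$ and $\| H(T) b \|^2 \leq a^2 \PP_H(a)$. Proposition~\ref{pach} supplies the reverse inequality for all $a$-plants.
\end{IEEEproof}

\subsection{The Subordination Principle}

The following is the main result of the paper.

\begin{theorem} \label{tsub}
Let $H$ and $H_0$ be noise filters with $H = H_0 \circ \varphi$, where $\varphi$ is a Schur function and $\varphi(0) = 0$. Then
\begin{equation*}
\Cf(H, \Pb) \leq \Cf(H_0, \Pb), \qquad \Pb > 0 .
\end{equation*}
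If $\varphi$ is inner, equality holds for every $\Pb$. If $\varphi$ is not inner and $H_0$ is not constant, the inequality is strict for every $\Pb$.
\end{theorem}

\begin{IEEEproof}
Fix $a$, and let $(T,b)$ be a model plant attaining the minimum for $H$. By the Schwarz lemma, $\varphi = z \psi$ with $\psi$ a Schur function. The operator $T' = \varphi(T) = \psi(T) T$ satisfies $\| T' \xi \| \leq \| T \xi \|$, so $(T', b)$ is an $a$-plant. The identity $f(T') b = (f \circ \varphi)(T) b$ holds for polynomials, and it extends to $\HH^2$ by \eqref{cont} and (F2). Proposition~\ref{pach} now gives
\begin{equation} \label{chain}
a^2 \PP_{H_0}(a) \leq \| H_0(T') b \|^2 = \| H(T) b \|^2 = a^2 \PP_H(a) .
\end{equation}
By \eqref{sign}, this is the first claim.

If $\varphi$ is inner and $(Y,R)$ is a scheme for $H_0$, then by (F2) the pair $(Y \circ \varphi, R \circ \varphi)$ is a scheme for $H$ with the same rate and power. Hence equality holds.

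Finally, suppose that $\varphi$ is not inner, that $H_0 = \sigma + z \widetilde{H}_0$ is not constant, and that equality holds in \eqref{chain} for some $a$. Put $\xi = \widetilde{H}_0(T') b$ and $\eta = T \xi = (\eta_1, \eta_2)$. By Proposition~\ref{pach}, the slack $D'$ of $(T',b)$ annihilates $\xi$. Using \eqref{lossless},
\begin{equation*}
0 = \| D' \xi \|^2 = \| \eta \|^2 - \| \Pi (\psi \eta) \|^2 \geq \int (1 - |\psi|^2) |\eta|^2 .
\end{equation*}
So $\eta$ vanishes on the set $\{ |\psi| < 1 \} \subset \TT$, which has positive measure. Since $\eta_1 \in \HH^2$, (F1) gives $\eta_1 = 0$. The relation $\eta \perp z \HH^2 e$ then says that $\Delta \overline{\eta_2} \in \HH^2$, so this function vanishes as well. Hence $\eta = 0$ and $T' \xi = 0$.

It follows that $H_0(T') b = \sigma b + T' \xi = \sigma b$, and therefore $\PP_{H_0}(a)$ equals $\Pb_0 = \sigma^2 (a^{-2} - 1)$. On the other hand, the scheme $(H_0, |H_0|^2 + \Pb_0)$ has power $\Pb_0$. The function $t \mapsto \log (2^t + \Pb_0)$ is strictly convex and $|H_0|$ is not constant on $\TT$. By Jensen's inequality, the rate of this scheme exceeds $\frac12 \log (1 + \Pb_0/\sigma^2) = -\log a$. This contradicts \eqref{strict}.
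\end{IEEEproof}

The case $\varphi = z^n$ is the known invariance under interleaving. The capacity without feedback is unchanged by every measure-preserving map of $\TT$. We next identify the maps for which this remains true with feedback.

\begin{theorem} \label{tsym}
Let $\tau : \TT \to \TT$ be measure preserving, with $\tau(\bar z) = \overline{\tau(z)}$. The spectra $S$ and $S \circ \tau$ have the same feedback capacity for all $S$ and all $\Pb$ if and only if $\re \tau = \re \varphi$ almost everywhere for some inner $\varphi$ with $\varphi(0) = 0$.
\end{theorem}

\begin{IEEEproof}
If $\re \tau = \re \varphi$, then $S \circ \tau = |H \circ \varphi|^2$ because $S$ is even. The function $H \circ \varphi$ is outer by (F1) and (F2), so Theorem~\ref{tsub} applies.

For the converse, fix $a$. Let $v$ be a bounded real function on $\TT$ with zero mean, and let $f \in z\HH^2$ have real part $v$. Then $\exp(\varepsilon f)$ is the noise filter of $\exp(2 \varepsilon v)$. By the theorem of M.~Riesz \cite{duren}, $f \in L^4$. As $\re f$ is bounded, it follows that $\| \exp(\varepsilon f) - 1 - \varepsilon f \| = o(\varepsilon)$. Hence Theorem~\ref{tplant}, \eqref{cont} and \eqref{moment} give, as $\varepsilon \downarrow 0$,
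\begin{gather*}
a^2 \PP_{\exp(\varepsilon f)}(a) = 1 - a^2 - 4 a \varepsilon \Lambda(v) + o(\varepsilon), \\
\Lambda(v) = \max_{\Theta} \ip{v}{\re \Theta - a} .
\end{gather*}
The maximum is over the weakly compact set of Schur functions with $\Theta(0) = a$. For these functions,
\begin{equation*}
\| \re \Theta - a \|^2 = \tfrac12 ( \| \Theta \|^2 - a^2 ) \leq \tfrac12 (1 - a^2),
\end{equation*}
with equality exactly when $\Theta$ is inner.

Let $M(z) = (a+z)/(1+az)$ and $u = \re M - a$. By the Cauchy--Schwarz inequality, $\Lambda(u) = \| u \|^2 = (1-a^2)/2$. The hypothesis, applied to $S = \exp(2 \varepsilon u)$, gives $\Lambda(u \circ \tau) = \Lambda(u)$. Since $\| u \circ \tau \| = \| u \|$, the equality case of Cauchy--Schwarz yields an inner $\Theta$ with $\Theta(0) = a$ and $\re \Theta = \re M \circ \tau$. Put $\varphi = M^{-1} \circ \Theta$. On $\TT$, $\re M(z)$ is a strictly increasing function of $\re z$, so $\re \varphi = \re \tau$.
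\end{IEEEproof}

Theorem~\ref{tsub} can be read directly from the Nyquist plot.

\begin{corollary} \label{cregion}
Let $\Omega$ be a bounded domain, symmetric about the real axis, whose closure does not contain $0$. Let $\sigma \in \Omega$ be positive, and let $H_\Omega : \DD \to \Omega$ be the universal covering map with $H_\Omega(0) = \sigma$ and $H_\Omega'(0) < 0$. Every noise filter with $H(0) = \sigma$ and $H(\DD) \subset \Omega$ satisfies
\begin{equation*}
\Cf(H, \Pb) \leq \Cf(H_\Omega, \Pb) .
\end{equation*}
Equality holds at one power, or equivalently at all powers, if and only if $H \in \partial \Omega$ almost everywhere on $\TT$.
\end{corollary}

\begin{IEEEproof}
The map $H_\Omega$ has real coefficients by its uniqueness, and it is outer because it and its reciprocal are bounded. Lifting $H$ gives $H = H_\Omega \circ \varphi$ with $\varphi(0) = 0$. By Theorem~\ref{tsub}, it remains to show that $\varphi$ is inner exactly when $H \in \partial \Omega$ almost everywhere.

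At boundary points where $|\varphi| < 1$, we have $H \in \Omega$. For the other direction, note that the radial limits of $H_\Omega$ lie on $\partial \Omega$. Otherwise the end of a radius would stay in one sheet over a small disk and would converge inside $\DD$. If $\varphi$ is inner, (F2) therefore gives $H \in \partial \Omega$ almost everywhere.
\end{IEEEproof}

For instance, suppose that the Nyquist plot of an ARMA noise is a Jordan curve, traced any number of times. The bounded open set $H(\DD)$ has its boundary on this curve, so it is the interior of the curve. The feedback capacity is then determined by the curve and $\sigma$ alone. An annulus gives the following consequence.

\begin{corollary} \label{ctwo}
Let $0 < N_0 < N_1$ and $0 < \rho < 1$. All spectra that equal $N_1$ on a set of measure $\rho$ and $N_0$ elsewhere have the same feedback capacity at every power. This capacity strictly exceeds that of every other spectrum with $N_0 \leq S \leq N_1$ and the same entropy rate.
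\end{corollary}

\begin{IEEEproof}
All the spectra in question have $\sigma^2 = N_0^{1-\rho} N_1^{\rho}$. Since $\log |H|^2$ is the Poisson integral of $\log S$, their filters map $\DD$ into $\Omega = \{ s : N_0 < |s|^2 < N_1 \}$. The condition $H \in \partial \Omega$ means that $S$ takes only the values $N_0$ and $N_1$, and $\sigma$ then fixes their proportions. Apply Corollary~\ref{cregion}.
\end{IEEEproof}

\subsection{Explicit Feedback Capacity and Feedback Coding}

For convex regions the extremal capacity can be evaluated. The region may now be unbounded and may contain $0$.

\begin{theorem} \label{tconv}
Let $H$ be a noise filter, and let $\Omega \neq \mathbb{C}$ be a convex domain, symmetric about the real axis, that contains $H(\DD)$. Let $\Phi : \DD \to \Omega$ be the conformal map with $\Phi(0) = \sigma$ and $\Phi'(0) < 0$. Then
\begin{equation} \label{convex}
\PP_H(a) \geq (a^{-2} - 1) \max \{ \Phi(a), 0 \}^2, \quad 0 < a < 1 .
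\end{equation}
If $H \in \partial \Omega$ almost everywhere on $\TT$, then a level-set design attains \eqref{convex} for every $a$. In that case $\Cf(H,\Pb) = -\log a$, where $a$ is the unique root in $(0,1)$ of
\begin{equation} \label{formula}
\Pb a^2 = (1 - a^2) \, \Phi(a)^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $H = \Phi \circ \varphi$. Let $(T,b)$ be a model plant attaining the minimum for $H$, and let $x = b / \| b \|$. Fix $r \in (0,1)$, and put
\begin{equation*}
\varphi_r(z) = \varphi(rz), \qquad v = \frac{\varphi_r - a}{1 - a \varphi_r}, \qquad V = v(T) .
\end{equation*}
Note that $\| v \|_\infty < 1$. As in the proof of Theorem~\ref{tsub}, $(\varphi_r(T), b)$ is an $a$-plant. Since $\varphi_r(T)(I + aV) = V + aI$, inequality \eqref{plant} for this plant at $\xi = \eta + a V \eta$ becomes, after division by $1 - a^2$,
\begin{equation} \label{moved}
\ip{\eta + a V \eta}{x}^2 \leq \| \eta \|^2 - \| V \eta \|^2, \qquad \eta \in \KK .
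\end{equation}

The derivative $\Phi'$ is real and nonzero on $(-1,1)$, so $d = -(1-a^2) \Phi'(a)$ is positive. Define $k$ by
\begin{equation} \label{kdef}
\Phi \Big( \frac{z+a}{1+az} \Big) = \Phi(a) - d \, z k(z) .
\end{equation}
Then $k(0) = 1$, and (F3) gives $\re k > 1/2$, that is, $|1 - 1/k| < 1$. By the Schwarz lemma, $k - 1 = s z k$ for a Schur function $s$.

Take $\eta = (k \circ v)(T) x$. Then $\eta - x = (s \circ v)(T) V \eta$, so $\| \eta - x \| \leq \| V \eta \|$. With $\alpha = \ip{\eta}{x}$ and $\beta = \ip{V\eta}{x}$, inequality \eqref{moved} gives
\begin{equation*}
(\alpha + a \beta)^2 \leq \| \eta \|^2 - \| \eta - x \|^2 = 2 \alpha - 1 \leq \alpha^2 .
\end{equation*}
Thus $\alpha \geq 1/2$ and $\beta \leq 0$. For $H_r(z) = H(rz)$, \eqref{kdef} now yields
\begin{equation*}
\ip{H_r(T) x}{x} = \Phi(a) - d \beta \geq \Phi(a) .
\end{equation*}
Hence $\| H_r(T) b \| \geq \Phi(a) \| b \|$. Letting $r \to 1$ and using \eqref{cont} proves \eqref{convex}.

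Suppose that $H \in \partial \Omega$ almost everywhere, so that $\varphi$ is inner. Put
\begin{equation} \label{optimal}
\Theta = \frac{a - \varphi}{1 - a \varphi}, \qquad c = \Phi(a) .
\end{equation}
The function $(\Phi(z) - c)(1 - az)/(a - z)$ is analytic on $\DD$ and bounded by a constant times $1 + |\Phi|$. Its composition with $\varphi$, which is $(H - c)/\Theta$, therefore lies in $\HH^2$. So $(\Theta, c)$ is a level-set design, and \eqref{fzbound} gives $0 < \PP_H(a) \leq (a^{-2} - 1) \Phi(a)^2$. In particular $\Phi$ has no zero in $(0,1)$. It is thus positive there, and equality holds in \eqref{convex}. Finally, $(a^{-2} - 1) \Phi(a)^2$ decreases strictly from $\infty$ to $0$, and \eqref{formula} follows from \eqref{sign}.
\end{IEEEproof}

Inequality \eqref{convex} bounds the capacity of every nonwhite ARMA noise from above. For example, the half-plane $\re s > \sigma \delta$, where $\delta = \min_{\TT} \re F$, gives $\Phi(a) = \sigma (1 - a + 2 \delta a)/(1 + a)$. In the case of equality, the conformal map need not be computed.

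\begin{corollary} \label{carma}
Suppose that the plot $F(\TT)$ of a nonwhite ARMA noise lies on the boundary of its convex hull, and let $\kappa_0$ be its smallest real point. For each $\Pb$ there is a unique $\kappa \in (\kappa_0, 1)$ for which the solutions $\lambda_1, \ldots, \lambda_n$ of $F(\lambda) = \kappa$ in $|\lambda| > 1$, counted with multiplicity, satisfy
\begin{equation*}
\sigma^2 \kappa^2 \Big( \prod_{\ell=1}^{n} |\lambda_\ell|^2 - 1 \Big) = \Pb .
\end{equation*}
The feedback capacity is $\sum_{\ell} \log |\lambda_\ell|$.
\end{corollary}

\begin{IEEEproof}
Let $\Omega$ be the interior of the convex hull of $H(\TT)$. It contains $H(\DD)$ by the maximum principle and the open mapping theorem. The function $\varphi = \Phi^{-1} \circ H$ is continuous on $\overline{\DD}$ and unimodular on $\TT$, so it is a finite Blaschke product and $H(\TT) = \partial \Omega$. The map $a \mapsto \kappa = \Phi(a)/\sigma$ is a bijection from $(0,1)$ onto $(\kappa_0, 1)$. The zeros of $\Theta$ in \eqref{optimal} are the points $1/\lambda_\ell$, so $a = \prod_\ell |\lambda_\ell|^{-1}$. Now apply \eqref{formula}.
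\end{IEEEproof}

Thus the bound of \cite{fz} is the capacity for every convex Nyquist plot, provided that repeated eigenvalues are allowed at the finitely many powers where they occur. By \eqref{designY} and \eqref{optimal}, the optimal steady-state input is generated from the noise innovations $\widehat{\mathbf{v}}_k$ by the stable recursion
\begin{equation*}
\mathbf{x} = \varphi(z) \big[ a \mathbf{x} - \kappa (a^{-1} - a) \widehat{\mathbf{v}} \big] .
\end{equation*}
This is the first-order Schalkwijk--Kailath recursion with the unit delay replaced by the all-pass filter $\varphi$.

\begin{example}
Choose distinct frequencies $\omega_1, \ldots, \omega_n$ and positive weights $m_1, \ldots, m_n$, symmetric under $\omega \mapsto -\omega$. For distinct $\alpha, \beta > 0$, consider
\begin{equation*}
S = \frac{\alpha^2 + \beta^2 X(\omega)^2}{1 + X(\omega)^2}, \qquad X(\omega) = \sum_{\ell=1}^{n} m_\ell \cot \frac{\omega - \omega_\ell}{2} .
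\end{equation*}
This ARMA spectrum of order $n$ has peaks or notches of level $\beta^2$ at the frequencies $\omega_\ell$, with widths governed by the $m_\ell$. Its filter is
\begin{equation*}
H = \frac{\alpha + \beta J}{1 + J}, \qquad J(z) = \sum_{\ell=1}^{n} m_\ell \frac{\mathrm{e}^{\mathrm{j} \omega_\ell} + z}{\mathrm{e}^{\mathrm{j} \omega_\ell} - z} .
\end{equation*}
Since $\re J > 0$ on $\DD$ and $J = \mathrm{j} X$ on $\TT$, the Nyquist plot is the circle whose diameter joins $\alpha$ and $\beta$. With $m = \sum_\ell m_\ell$ and $s = \operatorname{sign}(\beta - \alpha)$, the capacity is $-\log a$, where $a \in (0,1)$ solves
\begin{equation*}
\Pb a^2 = (1 - a^2) \left[ \frac{\alpha (1 + s a) + \beta m (1 - s a)}{(1 + s a) + m (1 - s a)} \right]^2 .
\end{equation*}
This is a quartic equation for every $n$, and it involves neither the number nor the locations of the resonances. For $n = 1$ it is the formula of \cite{kim10}.
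\end{example}

\begin{example}
Let $H_0 = 1 + \sum_{j=1}^{q} g_j z^j$ be minimum-phase, with $g_1 \neq 0$ and $\sum_{j \geq 2} j^2 |g_j| \leq |g_1|$. Then $|z H_0''| < |H_0'|$ on $\DD$, so $H_0$ maps $\DD$ conformally onto a convex domain, in general not a disk. The capacity is $-\log a$, where
\begin{equation*}
\Pb a^2 = (1 - a^2) \min \{ H_0(a), H_0(-a) \}^2 .
\end{equation*}
The same value is the capacity for $H_0 \circ \varphi$, for every inner $\varphi$ with $\varphi(0) = 0$.
\end{example}

\subsection{Tightness of the Level-Set Bounds}

We now drop convexity. The first step is to specialize the optimality conditions of \cite{kim10, liuhan} to level-set designs, for which we give a direct proof.

\begin{theorem} \label{tcrit}
The level-set design \eqref{design} is optimal if and only if there is a real number $d$ such that $G - d \in \Theta \HH^2$ and
\begin{equation} \label{crit}
| c + a G(z) |^2 \geq c (c + a d) > 0, \qquad z \in \DD .
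\end{equation}
\end{theorem}

\begin{IEEEproof}
Note that $c \neq 0$ by \eqref{fzbound} and Theorem~\ref{tplant}. Let $O$ and $Y$ be as in \eqref{designY}. By (F1) and \eqref{sign}, the design is optimal exactly when $O$ is outer and $(Y, |Y|^2)$ attains the capacity at its own power. Since the capacity is concave and strictly increasing, the latter holds exactly when, for some $\mu > 0$, this scheme maximizes
\begin{equation*}
\int (\mu \ln R - R) + 2 \ip{Y}{H}
\end{equation*}
among all schemes.

For fixed $Y$, the unique best $R$ is $\max \{ \mu, |Y|^2 \}$. Substituting it leaves the functional $\int \chi(|Y|^2) + 2 \ip{Y}{H}$, where $\chi(t) = \max_{R \geq t} (\mu \ln R - R)$. The function $\chi$ is concave, nonincreasing and continuously differentiable, with $|\chi'| \leq 1$. So the functional is concave and differentiable in $Y$. Consequently $(Y, |Y|^2)$ is a maximizer if and only if $|Y|^2 \geq \mu$ on $\TT$ and
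\begin{equation} \label{kkt}
\mu / \overline{Y} - Y + H \perp z \HH^2 .
\end{equation}

By (F1), $O$ is outer with $|O|^2 \geq \mu$ on $\TT$ if and only if $|O|^2 \geq \mu$ on $\DD$. Assume this, so that $1/O \in \HH^\infty$. The function in \eqref{kkt} equals $\Theta \overline{(\mu/O - c/a)} + c$. Hence \eqref{kkt} says that the bounded function $\mu/O - c/a$ is divisible by $\Theta$, or equivalently that $O - a \mu / c \in \Theta \HH^2$. Setting $d = a\mu/c - c/a$, so that $a^2 \mu = c (c + a d)$, gives the stated conditions.
\end{IEEEproof}

For a design with $n$ simple zeros, the divisibility condition imposes $n-1$ equations on the single parameter $c$. The next theorem shows that these can have infinitely many solutions only in the presence of an all-pass substitution.

\begin{theorem} \label{trigid}
For every nonwhite ARMA noise there is a finite set of powers outside which the following holds. The bound of \cite{fz} is tight at $\Pb$, with a design of dimension $n$, if and only if
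\begin{equation*}
H = H_0 \circ \varphi, \qquad \Pb = (a^{-2} - 1) H_0(a)^2 ,
\end{equation*}
for a Blaschke product $\varphi$ of degree $n$ with $\varphi(0) = 0$, an ARMA filter $H_0$, and a number $a \in (0,1)$ such that, on $\DD$,
\begin{multline} \label{scalar}
\left| H_0(a) + a (1 - a z) \frac{H_0(z) - H_0(a)}{a - z} \right|^2 \\
\geq H_0(a)^2 - a (1 - a^2) H_0(a) H_0'(a) > 0 .
\end{multline}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{tcrit}, \eqref{scalar} says that the scalar design $\big( (a - z)/(1 - az), H_0(a) \big)$ is optimal for $H_0$. If $H = H_0 \circ \varphi$, Theorem~\ref{tsub} shows that this is equivalent to the optimality for $H$ of the design
\begin{equation} \label{pulled}
\Big( \frac{a - \varphi}{1 - a \varphi}, \ H_0(a) \Big) .
\end{equation}
Only finitely many finite Blaschke designs have a level $c$ that is a critical value of $H$. We exclude their powers, after which \eqref{pulled} has simple zeros. It remains to show that all but finitely many optimal designs with simple zeros have the form \eqref{pulled}. Since $n \leq \max \{p,q\}$, we may fix $n$.

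For $\zeta \in \mathbb{C}^n$, define the rational function, possibly with complex coefficients,
\begin{equation*}
\Theta_\zeta(t) = \prod_{\ell=1}^{n} \frac{\zeta_\ell - t}{1 - \zeta_\ell t} .
\end{equation*}
Consider the points $\zeta$ whose coordinates are distinct and nonzero, are neither poles nor critical points of $H$, and satisfy $\zeta_k \zeta_\ell \neq 1$ for all $k, \ell$. Let $\mathcal{V}$ be the set of those for which both
\begin{equation} \label{variety}
H(\zeta_\ell) \quad \text{and} \quad \Theta_\zeta'(\zeta_\ell) / H'(\zeta_\ell)
\end{equation}
are independent of $\ell$. The zeros $\zeta$ of a design are closed under conjugation, so $\Theta = \pm \Theta_\zeta$. If the design is optimal and its level is not critical, then $H'(\zeta_\ell)/\Theta'(\zeta_\ell) = G(\zeta_\ell) = d$ by Theorem~\ref{tcrit}, and so $\zeta \in \mathcal{V}$. The set $\mathcal{V}$ is defined by finitely many polynomial equations and inequations, so it has finitely many isolated points. We exclude the corresponding powers as well.

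Now take an optimal design $(\Theta, c_0)$ whose zeros form a nonisolated point of $\mathcal{V}$. Near this point, the equations $H(\zeta_\ell) = c$ define an analytic curve $\zeta(c)$, for complex $c$ near $c_0$, which contains all nearby points of $\mathcal{V}$. By the identity theorem the whole curve lies in $\mathcal{V}$. Write $\Theta_c = \Theta_{\zeta(c)}$, and let $\nu(c) \neq 0$ be the common ratio in \eqref{variety}. Differentiating $\Theta_c(\zeta_\ell(c)) = 0$ gives $(\partial_c \Theta_c)(\zeta_\ell) = -\nu$. Therefore the rational function
\begin{equation*}
E = \frac{\partial_c \Theta_c}{\Theta_c} + \nu \Big( \frac{1}{\Theta_c} - \Theta_c \Big)
\end{equation*}
has no poles at the points $\zeta_\ell$. Since $\Theta_c(1/t) = 1/\Theta_c(t)$, we have $E(1/t) = -E(t)$, so it has none at the points $1/\zeta_\ell$ or at infinity either. Thus $E$ is constant, and the same symmetry forces $E = 0$. In other words,
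\begin{equation*}
\partial_c \Theta_c = - \nu(c) (1 - \Theta_c^2) .
\end{equation*}
Integrating in $c$, for $t$ near a zero of $\Theta_{c_0}$, gives
\begin{equation*}
\operatorname{artanh} \Theta_c(t) = \operatorname{artanh} \Theta_{c_0}(t) - K(c),
\end{equation*}
where $K' = \nu$ and $K(c_0) = 0$. Taking $t = \zeta_\ell(c)$, we find that $\Theta_{c_0}(\zeta_\ell(c)) = \tanh K(c)$ for every $\ell$.

Since $K'(c_0) \neq 0$, it follows that for all $s$ near $0$, the function $H$ takes a single value on the $n$ solutions of $\Theta(t) = s$. The average of $H$ over these solutions is a rational function $H_1(s)$, and so $H = H_1 \circ \Theta$ identically. Put
\begin{equation*}
\varphi = \frac{a - \Theta}{1 - a \Theta}, \qquad H_0(z) = H_1 \Big( \frac{a - z}{1 - a z} \Big) .
\end{equation*}
Then $H = H_0 \circ \varphi$, where $\varphi$ is a Blaschke product of degree $n$ vanishing at $0$. As $\varphi$ maps $\overline{\DD}$ onto itself, $H_0$ has no zeros or poles there, so it is an ARMA filter. The design is \eqref{pulled}, as required.
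\end{IEEEproof}

\begin{example}
Let $H = 1 + g_1 z + g_2 z^2$ be minimum-phase, with $g_1 g_2 \neq 0$. If $H = H_0 \circ \varphi$ with $\varphi$ of degree $2$, then $H_0$ has degree $1$, so $\varphi$ has a double pole at infinity and equals $\pm z^2$. This is impossible since $g_1 \neq 0$. Hence the two-dimensional designs of \cite{fz}, which are optimal at all powers when $g_1 = 0$, are now optimal for at most finitely many powers.

For $\varphi = \pm z$, the left side of \eqref{scalar} minus its middle term equals $-a (\pm g_1 + 2 g_2 \re z) + o(a)$ as $a \to 0$. Consequently, if $2 |g_2| > |g_1|$, the bound of \cite{fz} is not tight at any sufficiently large power. If instead $4 |g_2| \leq |g_1|$, it is tight at every power by Example~2.
\end{example}

\section{Conclusion}

We have shown that the Gaussian feedback capacity is monotone under subordination of the noise filter, that all-pass substitutions are exactly the cases of equality for nonwhite noises, and that they are the only rearrangements of frequency preserving the capacity of every noise. This gives the capacity explicitly for all convex Nyquist plots, and it determines when the level-set bounds of \cite{fz} are tight.

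Two questions remain open here. Corollary~\ref{ctwo} reduces all two-level spectra to the case of a single interference band, but we have not evaluated their common capacity. Also, our results concern scalar channels with noiseless feedback, and it would be of interest to know whether the principle extends to matrix-valued all-pass substitutions for multi-antenna channels.

\begin{thebibliography}{99}

\bibitem{cover} T.~M. Cover and S.~Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~37--43, 1989.

\bibitem{kim10} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~57--85, 2010.

\bibitem{liuhan} T.~Liu and G.~Han, ``Feedback capacity of stationary Gaussian channels further examined,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.

\bibitem{lielia} C.~Li and N.~Elia, ``Youla coding and computation of Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

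\bibitem{gattami} A.~Gattami, ``Feedback capacity of Gaussian channels revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.

\bibitem{skh} O.~Sabag, V.~Kostina, and B.~Hassibi, ``Feedback capacity of MIMO Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~10, 2023.

\bibitem{derpich} M.~S. Derpich and J.~{\O}stergaard, ``Comments on `Feedback capacity of stationary Gaussian channels','' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{fay} D.~Fay and O.~Sabag, ``Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk--Kailath scheme,'' arXiv:2609.12069, 2026.

\bibitem{sxh} J.~Su, Y.~Xu, and G.~Han, ``Variational characterization of Gaussian feedback capacity: Approximation and attainment,'' arXiv:2609.15977, 2026.

\bibitem{suhan} J.~Su and G.~Han, ``Feedback capacity of ARMA Gaussian channels: A Hermite interpolation approach,'' arXiv:2612.26803, 2026.

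\bibitem{butman} S.~Butman, ``Linear feedback rate bounds for regressive channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~3, pp.~363--366, 1976.

\bibitem{elia} N.~Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, pp.~1477--1488, 2004.

\bibitem{kim06} Y.-H. Kim, ``Feedback capacity of the first-order moving average Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~7, pp.~3063--3079, 2006.

\bibitem{shs} J.~Su, G.~Han, and S.~Shamai (Shitz), ``Second-order Schalkwijk--Kailath coding for autoregressive Gaussian channels,'' arXiv:2601.09329, 2026.

\bibitem{fz} S.~Fang and Q.~Zhu, ``Feedback capacity and a variant of the Kalman filter with ARMA Gaussian noises: Explicit bounds and feedback coding design,'' arXiv:2001.03108, 2020.

\bibitem{nagy} B.~Sz.-Nagy, C.~Foias, H.~Bercovici, and L.~K\'erchy, \emph{Harmonic Analysis of Operators on Hilbert Space}, 2nd~ed. Springer, 2010.

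\bibitem{const} A.~G. Constantinides, ``Spectral transformations for digital filters,'' \emph{Proc. IEE}, vol.~117, no.~8, pp.~1585--1590, 1970.

\bibitem{mullis} C.~T. Mullis and R.~A. Roberts, ``Roundoff noise in digital filters: Frequency transformations and invariants,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~24, no.~6, pp.~538--550, 1976.

\bibitem{stein} E.~M. Stein and G.~Weiss, ``An extension of a theorem of Marcinkiewicz and some of its applications,'' \emph{J. Math. Mech.}, vol.~8, pp.~263--284, 1959.

\bibitem{duren} P.~L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{ryff} J.~V. Ryff, ``Subordinate $H^p$ functions,'' \emph{Duke Math. J.}, vol.~33, pp.~347--354, 1966.

\bibitem{marx} A.~Marx, ``Untersuchungen \"uber schlichte Abbildungen,'' \emph{Math. Ann.}, vol.~107, pp.~40--67, 1933.

\bibitem{stroh} E.~Strohh\"acker, ``Beitr\"age zur Theorie der schlichten Funktionen,'' \emph{Math. Z.}, vol.~37, pp.~356--380, 1933.

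\end{thebibliography}

\end{document}
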